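# A Sharp Shock-Duration Threshold for Learning from Approximate Policy Evaluations in Two-Timescale Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho et al. (2026) prove that synchronized long-term and short-term policy updates converge when shocks are part of the Markov state. We ask how far such guarantees extend to unmodeled shocks that leave the same policy pair uniquely optimal at every decision node. The learner knows the shock dates, and its only feedback is action-value tables with worst-case error $\delta$. Let $\gamma$ be the discount factor per decision and $N$ the number of tables between shocks. If $\gamma+\gamma^N>1$, then for arbitrarily small $\delta>0$, every learner can be kept at almost zero profit for a time exponential in the number of nodes. This holds with high probability, on instances with $O(1/\delta)$ actions per node and a fixed action gap. If $\gamma+\gamma^N<1$ and $\delta$ is small relative to the action gap, a learner that revises both policies after every table incurs losses for only linearly many periods. For learners that revise the long-term policy once per period, we prove a second lower bound that no number of short-term updates can remove. Finally, we analyze the synchronized update itself, with exact advantages, small steps and finitely many regimes. It retains its $O(T^{-1/2})$ rate when a spectral index is below one, and can fail permanently when the index exceeds one.

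## 1. Introduction

A firm cannot list every disruption in advance. When a supplier fails or customers change their behavior, the firm often keeps the same state variables and continues to train its decision rules on feedback from the new conditions. Whether this works depends on what it can carry over from one disruption to the next.

Cho et al. (2026) study such systems through two policies. One makes a long-term decision in each period, such as replenishment. The other makes $K$ short-term decisions, such as prices, and is updated $M$ times per period. With exact advantages and synchronized learning rates, their average optimality gap over $T$ periods is $O(T^{-1/2})$, or $O(\log T/T)$ under a sharpness condition. Their analysis places shocks inside a fixed Markov model, where they affect only the constants.

We examine shocks that lie outside the state, under a favorable restriction. Rewards and transitions may change, but the best action at every decision node never does. We call these shocks *benign*. A firm that knew the optimal pair could ignore them, so one might expect learning to accumulate across them.

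It need not. Let $\Gamma$ be the discount factor per period, put $\gamma=\Gamma^{1/(K+1)}$, and let shocks be $D$ periods apart. For learners that rely on approximate policy evaluations, the critical duration is

$$
D^*=\frac{K+1}{M+1}\cdot\frac{\ln\{1/(1-\gamma)\}}{\ln(1/\Gamma)}. \tag{1}
$$

Below $D^*$, there are large instances in which arbitrarily small worst-case evaluation errors conceal the optimal pair through exponentially many shocks. Above $D^*$, a learner with accurate enough evaluations, known shock dates and freedom to revise both policies discards a wrong action after every shock until it is optimal.

## 2. Related Literature and Contributions

Three streams of work bear on this question. We review them and then state our contributions.

**Learning under changing conditions.** Regret bounds for nonstationary Markov decision processes (MDPs) usually grow with the number or size of the changes (Cheung et al., 2020; Wei and Luo, 2021). In bandits, only changes of the best action need to be counted (Suk and Kpotufe, 2022). The closest lower bounds are those of Tian et al. (2021) and Malik et al. (2021), whose environments also share an optimal policy. Tian et al. use a randomized combination lock with trajectory feedback and obtain a bound exponential in the horizon. Malik et al. use exponentially large state spaces and require common optimality only from the initial state. Our learner sees a full value table, and our bound is exponential in the number of nodes at a fixed discount factor.

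**Policy optimization.** Exponentiated-gradient updates have dimension-free guarantees in a fixed MDP (Agarwal et al., 2021) and tolerate changing rewards (Even-Dar et al., 2009). Johnson et al. (2023) and Barua and Khodadadian (2026) give lower bounds for such methods in a fixed MDP. Our analysis of the synchronized update combines the usual KL potential with a column-selection criterion from positive switched systems (Knorn et al., 2009; Fornasini and Valcher, 2012).

**Action elimination and approximate queries.** Building on Ye (2011) and Hansen et al. (2013), Scherrer (2016) shows that policy iteration permanently drops a suboptimal action within $k$ steps once $\gamma^k<1-\gamma$. Our upper bound turns this argument into an observable test. Our lower bound borrows the statistical-query technique of answering from a model with no planted solution (Kearns, 1998; Feldman et al., 2017).

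- **A lower bound for all evaluation-based learners.** Theorem 1 is the main result. Its construction uses two indistinguishable locks, only one of which pays repeatedly. To our knowledge, it is the first result showing that the elimination interval of policy iteration is the exact limit for learning from approximate evaluations, with an unrestricted number of actions.
- **A matching learner and a limit to short-term adaptation.** Theorem 2 attains the threshold (1). When the long-term policy changes once per period, Theorem 1 also gives a barrier independent of $M$. Theorem 3 gives a barrier with exact evaluations, for deterministic learners of this kind and $D=1$.
- **A spectral criterion for the synchronized update.** Theorem 4 identifies when its guarantee survives finitely many benign regimes. Demand and supply shocks can each pass the test while their combination fails it.

Section 3 gives the model and Section 4 the learning rules. Section 5 states the results, Section 6 works through an example, and Section 7 concludes. Proofs are in the Supplementary Material.

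## 3. Problem Setup

### 3.1 Two-timescale Decision Process

We use the decision process of Cho et al. (2026), with $K,M\ge1$ and $\Gamma\in(0,1)$. A *node* is either a long-term state $x$, placed in layer $0$, or a short-term triple $(s,u,k-1)$, placed in layer $k\in\{1,\dots,K\}$. Here $s$ is the within-period state and $u$ is the current long-term action.

An action $a\in\mathcal A(i)$ at node $i$ leads to the next layer, modulo $K+1$, or to an absorbing *idle* state that pays nothing. We omit the idle state from the nodes, so transition probabilities may sum to less than one. A policy pair $\psi=(\pi,\phi)$ assigns an action distribution to every node.

A *regime* $z$ specifies rewards $r_z$ and transitions $P_z$. Throughout, rewards and values in layer $k$ are divided by $\gamma^k$. This leaves layer $0$ unchanged and gives the ordinary Bellman equations

$$
Q_z^\psi(i,a)=r_z(i,a)+\gamma\sum_jP_z(j\mid i,a)V_z^\psi(j),\qquad
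V_z^\psi(i)=\sum_a\psi(a\mid i)Q_z^\psi(i,a).
$$

The objective $\mathcal L_z(\psi)$ is the mean of $V_z^\psi$ under a fixed distribution $\rho_0$ on layer $0$. Thus a pair is valued as if the current regime persisted. All norms are maximum norms.

### 3.2 Feedback and Performance Objective

Time is divided into *spells* of $D$ periods. The regime $z_t$ is constant within a spell. The learner knows the nodes, actions and spell boundaries, but is not told the regime.

In each period it submits $M+1$ pairs in succession and receives an estimate $\widehat Q$ of the entire table $Q_{z_t}^\psi$ for each. It receives no other feedback. A spell therefore supplies

$$N=(M+1)D$$

tables. The learner may randomize and has unlimited memory and computation. A *two-timescale learner* uses the same long-term policy in all submissions of a period.

As in Cho et al., we score the last pair $\psi_t$ evaluated in period $t$:

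$$\mathcal G_t=\max_\psi\mathcal L_{z_t}(\psi)-\mathcal L_{z_t}(\psi_t).$$

## 4. Methodology

### 4.1 The Synchronized Update

The population method of Cho et al. replaces an action distribution $p$ by $p^+(a)\propto p(a)e^{\eta A(a)}$, where $A=Q-V$ is the exact advantage in the current regime. In period $t$, it does this $M$ times at all short-term nodes and then once at all long-term nodes. It is a two-timescale learner.

Write $\eta_t$ for the long-term step. In our units, synchronization makes each step in layer $k\ge1$ equal to $\lambda\gamma^k\eta_t/M$ for a constant $\lambda>0$. We allow any $\lambda$, which covers their calibration.

### 4.2 Elimination across Spells

A second learner carries only a list of surviving actions between spells.

> **Algorithm 1. Elimination across spells**
>
> Input $\delta$. Initially all actions survive. In each spell:
>
> 1. Submit a deterministic pair $\psi^1$ of surviving actions and receive $\widehat Q^{\rm first}$.
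> 2. Run policy iteration over all actions for the rest of the spell. Let $\widehat Q^{\rm last}$ be the final table.
> 3. Compute $W(i)=\max_a\widehat Q^{\rm last}(i,a)-\widehat Q^{\rm first}(i,\psi^1(i))$.
> 4. If $\max_iW(i)>2\delta$, delete $\psi^1(i)$ at one maximizing node $i$.

In the *unrestricted version*, line 2 makes the pair greedy at every node after each table.

In the *two-timescale version*, line 2 uses $\lfloor D/\ell\rfloor$ sweeps of $\ell=\lceil(K+1)/(M+1)\rceil$ periods. The short-term policy is made greedy after each of the first $K$ tables of a sweep. The long-term policy is made greedy between sweeps. All other submissions repeat the current pair.

## 5. Convergence Analysis

### 5.1 Analytical Objects and Assumptions

**Assumption 1 (Finite system).** All regimes share finite node and action sets, and $|r_z(i,a)|\le B$.

**Assumption 2 (Benign shocks).** There are a deterministic pair $\sigma$ and an action gap $\Delta>0$ such that $Q_z^\sigma(i,a)\le V_z^\sigma(i)-\Delta$ for every regime $z$, node $i$ and action $a\ne\sigma(i)$.

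**Assumption 3 (Accurate tables).** Every table satisfies $\|\widehat Q-Q_z^\psi\|\le\delta$. The errors are otherwise arbitrary.

Assumption 2 makes $\sigma$ uniquely optimal at every node in every regime. Assumption 3 is the usual error model of approximate policy iteration (Bertsekas and Tsitsiklis, 1996).

### 5.2 The Critical Shock Duration

The inequality $D<D^*$ is equivalent to $\gamma+\gamma^N>1$. In this range, no choice of update rule gives a useful general guarantee.

**Theorem 1 (Exponential delay below the threshold).** *Fix $K,M,D$ and $\Gamma$.*

*(a) Suppose $\gamma+\gamma^N>1$. There are $\Delta>0$ and $C<\infty$, depending only on these parameters, with the following property. For every $\delta\in(0,1)$ and $T\ge2$, there is a system with at most $C\delta^{-5}\log(T/\delta)$ nodes and $C/\delta$ actions per node. For every learner on this system, some distribution over regimes and some rule for producing tables satisfy Assumptions 1–3 with $B=1$ and give*

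$$
\mathcal L_{z_t}(\psi_t)\le\delta
\quad\text{and}\quad
\mathcal L_{z_t}(\sigma)\ge\gamma^{N-1}
\qquad\text{for all }t<T
$$

*with probability at least $1-1/T$. The regimes of different spells are drawn independently from this distribution.*

*(b) Suppose $\Gamma+\Gamma^D>1$. The same conclusion holds for every two-timescale learner, with $\Gamma^{D-1}$ in place of $\gamma^{N-1}$, whatever the value of $M$.*

The action gap stays fixed as $\delta$ decreases. For any fixed small $\delta$, a system with $O(\log T)$ nodes defeats the learner for $T$ periods. This rules out every bound on the expected average gap of the form $\mathrm{poly}(\text{size})\,T^{-\alpha}+O(\delta)$ with $\alpha>0$. The shocks do not react to the learner, although they come from an exponentially large family.

The next result shows that the condition in part (a) cannot be relaxed, except possibly at equality.

**Theorem 2 (Finite loss above the threshold).** *Suppose Assumptions 1–3 hold. Put $\theta=\gamma^N$ for the unrestricted version of Algorithm 1, and $\theta=\gamma\Gamma^{\lfloor D/\ell\rfloor-1}$ for the two-timescale version. If*

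$$
\gamma+\theta<1
\quad\text{and}\quad
\delta<\frac{(1-\gamma)(1-\gamma-\theta)\Delta}{6N},
$$

*then, for every sequence of regimes, $\mathcal G_t=0$ in all but at most $D\sum_i(|\mathcal A(i)|-1)$ periods. In particular, the average gap is $O(1/T)$.*

The worst-case number of losing periods thus changes from exponential to linear at $D^*$. When $M+1$ divides $K+1$, the two-timescale version satisfies $\gamma+\theta<1$ for $D\ge D^*+2\ell$. Respecting the decision hierarchy then costs at most two additional sweeps.

The two theorems also measure the value of short-term adaptation. Raising $M$ initially shortens the required spell. For fixed $K$ and any $M\ge K$, however, the lower and upper bounds for two-timescale learners are both asymptotic to $(1-\Gamma)^{-1}\ln\{1/(1-\Gamma)\}$ as $\Gamma\to1$. At $\Gamma=0.99$, Theorem 1(b) applies to every $D\le458$.

**Remark 1 (Harsher markets).** Multiplying all rewards by a constant multiplies the action gap by the same constant. Since Theorem 1 allows arbitrarily small $\delta$, making mistakes more costly in this way does not move the threshold.

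### 5.3 A Barrier with Exact Tables

Theorem 1 needs a positive tolerance. When a shock occurs in every period, deterministic learners fail even without evaluation error.

**Theorem 3 (Exact tables).** *Let $D=1$, $\delta=0$ and $\Gamma>2/3$, with any $K$ and $M$. For each $n$, there is a system with $n$ long-term states and two long-term actions on which the following holds. For every deterministic two-timescale learner, some sequence of regimes satisfies Assumptions 1–2 with $B=1$ and $\Delta=(3\Gamma-2)/(2-2\Gamma)$, and gives $\mathcal G_t>1/2$ in each of the first $2^n-1$ periods.*

### 5.4 Convergence of the Synchronized Update

The synchronized update can fail even with two regimes and long spells. Consider regimes $1,\dots,m$, and write $P_z(i,j)=P_z(j\mid i,\sigma(i))$. For a map $\zeta$ from nodes to regimes, let $P_\zeta(i,j)=P_{\zeta(j)}(i,j)$, so that each column is taken from its own regime. Define

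$$\varrho=\gamma\max_\zeta\operatorname{sp}(P_\zeta),$$

where $\operatorname{sp}$ denotes spectral radius. Let $S_z(t)$ be the sum of $\eta_{t'}$ over periods $t'<t$ with $z_{t'}=z$.

**Theorem 4 (Spectral criterion).** *Suppose finitely many regimes satisfy Assumptions 1–2. Run the synchronized update with exact advantages from a pair with positive action probabilities.*

*(a) If $\varrho<1$, there are $\bar\eta>0$ and $C<\infty$ such that $\sum_t\eta_t\mathcal G_t\le C$ for every regime sequence and all steps $\eta_t\le\bar\eta$. Hence $\eta_t=T^{-1/2}$ gives average gap at most $C/\sqrt T$ for large $T$.*

*(b) Suppose $\varrho>1$, $\rho_0$ has full support, and the initial probability of $\sigma(i)$ is below $1-1/\varrho$ at every node. Then there are $c,c'>0$ and a family satisfying Assumptions 1–2, with the same $\sigma$ and the same matrices $P_z(i,j)$, such that $\mathcal G_t\ge c'$ for all $t$ whenever*

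$$
\max_zS_z(t)\le c+(1+c)\min_zS_z(t)\qquad\text{for all }t. \tag{2}
$$

Condition (2) holds when the regimes rotate with spell length $D$, the steps are nonincreasing, and $D\eta_0\le c$. In that case, the totals $S_z$ differ by at most the sum of the steps in the first spell. For any fixed $D$, this covers both schedules of Cho et al. once $T$, or their offset $t_0$, is large.

With a constant step $\eta\le c$, condition (2) also permits rotation $r$ to use spells of length $D_r=\lfloor c/\eta+c\sum_{r'<r}D_{r'}\rfloor$. These lengths grow geometrically, so $O(\log T)$ benign shocks suffice to maintain a constant gap.

## 6. Case Study: One-Sided and Joint Shocks

A four-node example separates the two disruption channels. Take $K=1$ and two nodes in each layer. Normally, the optimal action leads to the first node of the next layer. A supply shock diverts probability $\xi$ to the second node after the long-term decision. A demand shock does the same after the short-term decision.

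Within a layer, all rows of $P_\zeta$ are equal. Their largest possible sum is $1+\xi$ if that layer can be shocked, and $1$ otherwise. The squared spectral radius is the product of the two row sums.

| Regimes | $\varrho^2$ | Value at $\Gamma=0.9$, $\xi=0.1$ |
|---|---|---|
| Normal only | $\Gamma$ | 0.900 |
| Normal and demand shock | $\Gamma(1+\xi)$ | 0.990 |
| Normal and supply shock | $\Gamma(1+\xi)$ | 0.990 |
| Normal and joint shock | $\Gamma(1+\xi)^2$ | 1.089 |

At these values, the $O(T^{-1/2})$ guarantee survives either one-sided shock, for every benign choice of the remaining rewards and transitions. Under joint shocks, some benign choice traps the update forever from a uniform start with 25 actions per node. With $\xi=1$ and $\Gamma>9/16$, three actions suffice for the trap.

## 7. Discussion and Conclusion

The guarantees of Cho et al. depend on shocks being represented in the state, and our results do not contradict them. Without that representation, even an unchanged optimal pair can be out of reach. For learning from approximate tables, the boundary is $\gamma+\gamma^N=1$.

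These are worst-case statements about evaluation feedback. They do not apply to a learner that also uses individual transitions or a structural demand model, and they make no prediction about the used-car experiments of Cho et al. The exact threshold remains open for a fixed number of actions, for error-free tables and for independent evaluation noise.

---

# Supplementary Material

Sections S1–S4 prove Theorems 1–4. We use two standard facts.

First, Hoeffding's inequality states that a sum of $n$ independent variables, each confined to an interval of length one, exceeds its mean by $ns$ with probability at most $e^{-2ns^2}$. The same bound holds for the lower tail.

Second, subtracting the Bellman equations of two pairs in one regime gives

$$
V^{\psi'}-V^\psi=(I-\gamma P^{\psi'})^{-1}f,
\qquad
f(i)=\sum_a\psi'(a\mid i)\{Q^\psi(i,a)-V^\psi(i)\}. \tag{S1}
$$

Here $P^{\psi'}$ is the transition matrix of $\psi'$. The inverse is nonnegative and has row sums at most $1/(1-\gamma)$.

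## S1. Proof of Theorem 1

The system contains a lock of depth $N$, and each table reveals one more level. Two hidden copies of the lock look alike. One pays once, while the other returns to its entrance after paying. The spell ends just before the learner can evaluate a pair that benefits from this return.

**Step 1. Nodes.** Put

$$
\epsilon=\frac{\delta(1-\gamma)^2}{5},\quad
U=\lceil1/\epsilon\rceil,\quad
L=(1+UK)N,\quad
n=\left\lceil32\epsilon^{-4}\ln\{7L(M+1)T^2\}\right\rceil.
$$

Every node has actions $1,\dots,U$. Nodes are grouped into blocks. Block $0$ contains the long-term states, and block $(u,k)$ contains the layer-$k$ nodes with long-term action $u$. Action $a$ in block $h$ leads to block $h\cdot a$, where

$$
0\cdot a=(a,1),\qquad
(u,k)\cdot a=(u,k+1)\ \text{ for }k<K,\qquad
(u,K)\cdot a=0.
$$

Each block consists of cells $\mathcal C(h,j)$, $j=1,\dots,N$, with $n$ nodes each. We call $j$ the depth. There are $Ln=O(\delta^{-5}\log(T/\delta))$ nodes. Let $\rho_0$ be uniform on $\mathcal C(0,N)$.

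**Step 2. Regimes.** Draw the actions $\sigma(i)$ independently and uniformly, once for the whole run. In each spell, independently draw a uniform *key* $\tau(i)\in\{1,\dots,U\}$ and a fair bit $\beta(i)$ at every node. Each cell then contains two *pools*,

$$
\mathcal C^b(h,j)=\{i\in\mathcal C(h,j):\tau(i)=\sigma(i),\ \beta(i)=b\},
\qquad b\in\{0,1\}.
$$

For $i\in\mathcal C(h,j)$ and an action $a$, set $b=1$ if $a=\sigma(i)$ and $i\notin\mathcal C^0(h,j)$. Otherwise set $b=0$. The regime is given below, where a move to a pool is uniform over that pool.

| Action | Reward | Destination |
|---|---|---|
| $a\ne\tau(i)$ | 0 | $\mathcal C^b(h\cdot a,j)$ |
| $a=\tau(i)$, $j\ge2$ | 0 | $\mathcal C^b(h\cdot a,j-1)$ |
| $a=\tau(i)$, $j=1$ | 1 | $\mathcal C^1(h\cdot a,N)$ if $b=1$; idle if $b=0$ |

If some pool is empty, use instead a fixed regime of this form with $\tau=\sigma$ and both bits present in every cell. Given $\sigma$, the regimes are independent and identically distributed.

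**Step 3. The common optimum.** Let $\kappa=1/(1-\gamma^N)$. The hypothesis $\gamma+\gamma^N>1$ says exactly that $\gamma\kappa>1$.

Starting in a pool $\mathcal C^0$ of depth $j$, the pair $\sigma$ collects one reward and has value $\gamma^{j-1}$. Starting in a pool $\mathcal C^1$, it collects a reward every $N$ decisions and has value $\kappa\gamma^{j-1}$. Substitution gives the following values at depth $j$.

| Node | $Q^\sigma(i,\sigma(i))$ | $\max_{a\ne\sigma(i)}Q^\sigma(i,a)$ |
|---|---|---|
| In $\mathcal C^0$ | $\gamma^{j-1}$ | $\gamma^j$ |
| In $\mathcal C^1$ | $\kappa\gamma^{j-1}$ | $\gamma^j$ |
| $\tau(i)\ne\sigma(i)$ | $\kappa\gamma^j$ | $\gamma^{j-1}$ |

Thus Assumption 2 holds with

$$\Delta=\gamma^{N-1}\min\{1-\gamma,\ \gamma\kappa-1\},$$

and $\mathcal L_z(\sigma)\ge\gamma^{N-1}$.

**Step 4. Tables that do not depend on $\sigma$.** Define a *blurred* model from the keys alone. It follows the table in Step 2, except that the rewarding action always leads to idle and every other destination pool is replaced by its whole cell.

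Write $\bar P,\bar Q^\psi,\bar V^\psi$ for its transitions and values. At most one reward is collected, so the values lie in $[0,1]$. Depth never increases. Hence, given $\psi$, the values at depths at most $q$ depend only on keys at those depths.

For the $q$th submission $\psi$ of a spell, define the *masked table* to equal $\bar Q^\psi$ at depths at most $q$ and zero elsewhere. The evaluator returns the masked table if it is within $\delta$ of the true table. Otherwise it returns the true table. Assumption 3 therefore always holds.

Consider a *reference run*, with the same random draws, in which the learner always receives the masked table. This run has two properties.

1. It is determined by the learner's random seed and the keys, which are independent of $\sigma$ and all the bits.
2. By induction on $q$, the $q$th submission of a spell is determined by the seed, the keys of earlier spells, and the current keys at depths below $q$.

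**Step 5. Concentration in the reference run.** Fix the $q$th submission $\psi$ of some spell and a cell $\mathcal C=\mathcal C(h,j)$.

If $j\ge q$, property 2 shows that, given $\psi$, the variables $\psi(\tau(i)\mid i)$, $i\in\mathcal C$, are independent with mean $1/U\le\epsilon$. Except with probability $e^{-2n\epsilon^2}$,

$$
\frac1n\sum_{i\in\mathcal C}\psi(\tau(i)\mid i)\le2\epsilon. \tag{S2}
$$

Now let $j$ be arbitrary, fix $b$, and condition on the seed and all keys. By property 1, $\bar V^\psi$ is fixed, while the indicators $X_i=\mathbf 1\{i\in\mathcal C^b\}$ are independent with mean $p=1/(2U)\ge\epsilon/4$.

Let $f_i$ be $\bar V^\psi(i)$ minus its average over $\mathcal C$. Then $|f_i|\le1$ and $\sum_if_i=0$. Hoeffding's inequality gives

$$
\Pr\Big(\sum_iX_i\le np/2\Big)\le e^{-np^2/2},
\qquad
\Pr\Big(\Big|\sum_iX_if_i\Big|\ge\epsilon np/2\Big)\le2e^{-n\epsilon^2p^2/2}.
$$

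Outside these events, the pool is nonempty and

$$
\left|\operatorname{avg}_{\mathcal C^b}\bar V^\psi-\operatorname{avg}_{\mathcal C}\bar V^\psi\right|\le\epsilon. \tag{S3}
$$

There are $L$ cells, two pools per cell and $(M+1)T$ submissions. Let $\mathcal E$ be the event that all pools are nonempty and all these instances of (S2) and (S3) hold. A union bound gives

$$\Pr(\mathcal E^c)\le7L(M+1)T\,e^{-n\epsilon^4/32}\le1/T.$$

**Step 6. Accuracy of the masked tables.** Work on $\mathcal E$, with the $q$th submission $\psi$ of a spell. Put $\mu_j=\max_h\operatorname{avg}_{\mathcal C(h,j)}\bar V^\psi$.

At depth $j$, the key has blurred action value at most one, and every other action has value at most $\gamma\mu_j$. For $j\ge q$, (S2) gives $\mu_j\le2\epsilon+\gamma\mu_j$. Therefore

$$
\mu_j\le\frac{2\epsilon}{1-\gamma}\qquad(q\le j\le N). \tag{S4}
$$

An action at depth greater than $q$ pays nothing and leads to depth at least $q$. Masking therefore changes $\bar Q^\psi$ by at most $2\epsilon/(1-\gamma)$.

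The true and blurred models have the same rewards. Their destinations differ either by replacing a pool with its cell, or by replacing a depth-$N$ pool with idle. Since $q\le N$, (S3) and (S4) imply

$$
\|(P-\bar P)\bar V^\psi\|\le\epsilon+\mu_N\le\frac{3\epsilon}{1-\gamma},
$$

where the norm is over node–action pairs. We also have

$$
Q^\psi-\bar Q^\psi=\gamma P(V^\psi-\bar V^\psi)+\gamma(P-\bar P)\bar V^\psi
$$

and $\|V^\psi-\bar V^\psi\|\le\|Q^\psi-\bar Q^\psi\|$. Hence $\|Q^\psi-\bar Q^\psi\|\le3\epsilon/(1-\gamma)^2$.

The masked table is thus within $5\epsilon/(1-\gamma)^2=\delta$ of the true table. Moreover,

$$\mathcal L_z(\psi)\le\mu_N+\frac{3\epsilon}{(1-\gamma)^2}\le\delta.$$

By induction over submissions, the actual run equals the reference run on $\mathcal E$. The failure probability averaged over $\sigma$ is at most $1/T$, so some fixed $\sigma$ has failure probability at most $1/T$. This proves (a).

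**Step 7. Two-timescale learners.** Repeat the construction with $(\Gamma,D)$ in place of $(\gamma,N)$, using only block $0$ and setting $0\cdot a=0$. To realize it in the layered model, draw the next long-term state $x'$ immediately after the long-term action. Carry $x'$ through $K$ short-term nodes, each with one action and zero reward. This multiplies the number of nodes by $1+UK$, so the size bound still holds.

The layer-$k$ node carrying $x'$ has value $\gamma^{K+1-k}V^\psi(x')$. Report $\gamma^{K+1-k}\sum_u\pi(u\mid x')\widehat Q(x',u)$ there. This entry is $\delta$-accurate and is determined by $\pi$ and the long-term table.

A two-timescale learner submits the same pair throughout a period, and we repeat the same answer. It therefore makes only $D$ effective submissions per spell. Steps 2–6 apply unchanged and prove (b). ∎

## S2. Proof of Theorem 2

Fix a spell with regime $z$. For a pair $\psi$, write $G^\psi=V^\sigma-V^\psi\ge0$. Let $P_z$ be the transition matrix of $\sigma$. Put $g=\|G^{\psi^1}\|$ and $\nu=2\delta/(1-\gamma)$.

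**Step 1. One greedy step.** Let $\psi'$ be obtained from a deterministic $\psi$ by choosing $\widehat Q$-greedy actions at some nodes. At every node, $Q^\psi(i,\psi'(i))\ge V^\psi(i)-2\delta$. By (S1),

$$G^{\psi'}\le G^\psi+\nu. \tag{S5}$$

At a node made greedy,

$$
V^{\psi'}(i)\ge Q^\psi(i,\psi'(i))-\gamma\nu\ge Q^\psi(i,\sigma(i))-2\delta-\gamma\nu.
$$

Since $2\delta+\gamma\nu=\nu$, such a node satisfies

$$G^{\psi'}(i)\le\gamma(P_zG^\psi)(i)+\nu. \tag{S6}$$

**Step 2. The last table.** We claim that the last submitted pair satisfies

$$\gamma\|G^{\rm last}\|\le\theta g+N\nu. \tag{S7}$$

For the unrestricted version, apply (S6) $N-1$ times.

For the two-timescale version, let $g_0$ be the largest layer-$0$ gap at the start of a sweep. By (S6), after $r\le K$ short-term steps, the gaps in layer $K+1-r$ are at most $\gamma^rg_0+r\nu$. Together with (S5), this bounds every gap by $g_0+K\nu$ after $K$ steps. The subsequent long-term step leaves layer-$0$ gaps at most $\Gamma g_0+(K+1)\nu$.

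The hypothesis $\gamma+\theta<1$ forces $R=\lfloor D/\ell\rfloor\ge1$. Applying these bounds to $R-1$ complete sweeps and the final $K$ short-term steps gives

$$\|G^{\rm last}\|\le\Gamma^{R-1}g+R(K+1)\nu.$$

Since $R(K+1)\le N$, (S7) follows.

**Step 3. The deletion test.** Every action value is at most $V^\sigma(i)$, and the last pair satisfies $Q^{\rm last}(i,\sigma(i))\ge V^\sigma(i)-\gamma\|G^{\rm last}\|$. Hence

$$
G^{\psi^1}(i)-\theta g-N\nu-2\delta\le W(i)\le G^{\psi^1}(i)+2\delta. \tag{S8}
$$

Suppose $\psi^1\ne\sigma$. Then $g\ge\Delta$, and the assumption on $\delta$ gives $N\nu+4\delta<(1-\gamma-\theta)g$. The left inequality of (S8) yields $\max_iW(i)>\gamma g+2\delta$, so a deletion occurs.

At the selected node, the right inequality gives $G^{\psi^1}(i)>\gamma g$. If $\psi^1(i)=\sigma(i)$, we would instead have $G^{\psi^1}(i)=\gamma(P_zG^{\psi^1})(i)\le\gamma g$. The deleted action is therefore not $\sigma(i)$.

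Suppose $\psi^1=\sigma$. Then (S8) gives $W\le2\delta$, so nothing is deleted. Since $2\delta<\Delta$, every greedy step preserves $\sigma$, and the spell has zero gap.

Thus $\sigma$ always survives, and every spell with a positive gap removes a wrong action. There are $\sum_i(|\mathcal A(i)|-1)$ wrong actions. ∎

## S3. Proof of Theorem 3

**Step 1. The answers.** Attach to each long-term action a chain of $K$ short-term nodes with one action each. Simulate the learner as follows. In period $t$, choose at each state $x$ an action $\tau_t(x)$ with $\pi_t(\tau_t(x)\mid x)\le1/2$. Report $\mathbf 1\{u=\tau_t(x)\}$ at $(x,u)$ and zero at all short-term nodes.

Exactly one deterministic long-term policy disagrees with $\tau_t$ at every state. There is therefore a $\sigma$ such that, in each of the first $2^n-1$ periods, $\sigma(x_t)=\tau_t(x_t)$ at some state $x_t$. Put $p_t=\pi_t(\tau_t(x_t)\mid x_t)\le1/2$.

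**Step 2. Regimes that make the answers exact.** In period $t$, action $u$ at $x$ earns $\mathbf 1\{u=\tau_t(x)\}$. If $u\ne\sigma(x)$, it leads to idle. Otherwise it enters its short-term chain. The last node of each chain pays $-\gamma p_t$ and leads to $x_t$, and the other short-term nodes pay zero.

The function equal to $\pi_t(\tau_t(x)\mid x)$ at long-term states and zero at short-term nodes solves the Bellman equations of $\pi_t$. All reported tables are therefore exact. Since the learner is deterministic, it reproduces the simulated run.

**Step 3. Optimality and loss.** Under $\sigma$, the continuation value $R$ of entering a chain satisfies $R=\Gamma(1+R-p_t)$. Thus

$$R=\frac{\Gamma(1-p_t)}{1-\Gamma}\ge\frac{\Gamma}{2(1-\Gamma)}=1+\Delta.$$

At each state, $\sigma(x)$ has action value at least $R$, while the other action has value at most one. Assumption 2 follows. The learner's value is at most $1/2$ at every state, so $\mathcal G_t>1/2$. ∎

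## S4. Proof of Theorem 4

In period $t$, the steps applied at node $i$ sum to $w_i\eta_t$, where $w_i=1$ in layer $0$ and $w_i=\lambda\gamma^k$ in layer $k\ge1$. Write $G=V_z^\sigma-V_z^\psi$ for the current regime and pair.

**Step 1. Common weights when $\varrho<1$.** For each $\zeta$, define the row vector $d_\zeta=\mathbf 1(I-\gamma P_\zeta)^{-1}\ge\mathbf 1$. Choose $\zeta$ to maximize the sum of its entries, and put $d=d_\zeta$. We claim that

$$d(I-\gamma P_z)\ge\mathbf 1\qquad\text{for every }z. \tag{S9}$$

If coordinate $j$ violates this for some $z$, change $\zeta(j)$ to $z$ and call the result $\zeta'$. Then $d(I-\gamma P_{\zeta'})\le\mathbf 1$, strictly at $j$. Multiplying by $(I-\gamma P_{\zeta'})^{-1}$, which is entrywise at least $I$, gives $d\le d_{\zeta'}$, strictly at $j$. This contradicts maximality.

**Step 2. One update.** Let $H$ bound all absolute advantages, and take a step $\eta\le1/H$. Expectations below are under the current action distribution at node $i$.

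Since $\mathbb EA=0$ and $A\le G(i)$, we have $\mathbb EA^2\le2H\,\mathbb E\max(A,0)\le2H\|G\|$. The normalizer $Z=\mathbb Ee^{\eta A}$ lies in $[1,1+\eta^2\mathbb EA^2]$. Also $A(i,\sigma(i))=[(I-\gamma P_z)G](i)$. Hence $b(i)=-\ln\psi(\sigma(i)\mid i)$ satisfies

$$
b^+(i)-b(i)\le-\eta[(I-\gamma P_z)G](i)+2H\eta^2\|G\|. \tag{S10}
$$

The mean advantage under the updated distribution is

$$
\mathbb E[A(e^{\eta A}-1)]/Z\in[0,\ 4H\eta\|G\|]. \tag{S11}
$$

**Step 3. Drift and telescoping.** Let $G_t$ be the gap vector in regime $z_t$ at the start of period $t$. By (S1) and (S11), gap vectors decrease within the period. Those used in its updates stay within $4H\lambda\eta_t\|G_t\|/(1-\gamma)$ of $G_t$.

Put $\Psi=\sum_id(i)b(i)/w_i\ge0$. Summing (S10) over the period and using (S9) gives

$$
\begin{aligned}
\Psi_{t+1}-\Psi_t
&\le-\eta_t\,d(I-\gamma P_{z_t})G_t+C'\eta_t^2\|G_t\|\\
&\le-\eta_t(1-C'\eta_t)\|G_t\|,
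\end{aligned}
$$

where $C'$ does not depend on $t$ or the regime sequence. Choose $\bar\eta$ so that $C'\bar\eta\le1/2$ and $\max(1,\lambda)\bar\eta H\le1$. Since $\mathcal G_t\le\|G_t\|$, telescoping gives $\sum_t\eta_t\mathcal G_t\le2\Psi_0$. This proves (a).

**Step 4. The trapping family when $\varrho>1$.** By the Perron–Frobenius theorem, there are $\zeta$ and $v\ge0$ with $\gamma P_\zeta v=\varrho v$ and $\|v\|=1$. Let $\mathcal J$ be the support of $v$. Each node of $\mathcal J$ has a successor in $\mathcal J$, so $\mathcal J$ contains a long-term state $x$. Choose $\alpha$ with

$$1/\varrho<\alpha<1-\max_i\psi^{\rm init}(\sigma(i)\mid i).$$

Give $\sigma(i)$ reward zero and keep its transitions. Every other action leads to idle and pays $-\Delta_z(i)$, where

$$
\Delta_z(i)=v(i)\big(\mathbf 1\{z=\zeta(i)\}+c\big)\quad(i\in\mathcal J),
\qquad
\Delta_z(i)=1\quad(i\notin\mathcal J).
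$$

Then $V_z^\sigma=0$, and Assumptions 1–2 hold for every $c>0$.

**Step 5. The wrong actions persist.** Let $y(i)$ be the log-odds of choosing an action other than $\sigma(i)$, with initial value $y_0(i)$. A step $\eta$ in regime $z$ adds $\eta\{\gamma(P_zG)(i)-\Delta_z(i)\}$ to $y(i)$.

Choose $c>0$ so small that $(1+cm)(1+c)\le\alpha\varrho$ and, at every node,

$$y_0(i)-w_ic(1+cm)\ge\ln\frac{\alpha}{1-\alpha}.$$

We show by induction over updates that wrong actions have total probability at least $\alpha$ at every node of $\mathcal J$. If this held before all updates made so far, each of them used a gap vector with $G(j)\ge\alpha v(j)\mathbf 1\{z=\zeta(j)\}$ for all $j$.

Fix $i\in\mathcal J$, and write $w_iS_z$ for the total step applied there in regime $z$. The vector $S$ lies on a segment between some $S(t)$ and $S(t+1)$. It satisfies (2), because that inequality defines a convex set. Therefore

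$$
\begin{aligned}
\frac{y(i)-y_0(i)}{w_i}
&\ge\alpha\gamma\sum_jP_\zeta(i,j)v(j)S_{\zeta(j)}-v(i)(1+cm)\max_zS_z\\
&\ge v(i)\Big\{\alpha\varrho\min_zS_z-(1+cm)\max_zS_z\Big\}\\
&\ge-c(1+cm).
\end{aligned}
$$

The choice of $c$ closes the induction. In every period, $G(x)\ge\alpha\Delta_{z_t}(x)\ge\alpha c\,v(x)$. Part (b) follows with $c'=\rho_0(x)\,\alpha c\,v(x)>0$. ∎
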